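\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cadlag}{c\`adl\`ag}

\title[Asian options with several maturities and assets]{Model-independent bounds for Asian options: the dynamic programming equation for several maturities and assets}
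\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest price of an Asian option over all non-negative martingales with given laws at finitely many maturities. The laws need only be integrable, one of them may be a starting law, and for several assets they may be prescribed jointly or asset by asset. For payoffs which are uniformly continuous functions of Lipschitz averages, we show that the bound is the unique upper semicontinuous viscosity solution, in a sense made precise below, of a Hamilton--Jacobi--Bellman equation on the set of laws in convex order. This extends a theorem of Cox and K\"allblad for one asset, one maturity and a finitely supported law. Uniqueness holds even though the solution can be discontinuous. For square-integrable laws and averaging rules which are time-independent between maturities, we also show that discretising time produces an error of first order for Lipschitz payoffs and of second order for semiconvex ones. Both orders are sharp.
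\end{abstract}

\maketitle

\section{Introduction}

Call prices at a given maturity determine the risk-neutral law of an asset at that date. Following Hobson \cite{Hobson}, one may therefore ask for the largest price of a path-dependent claim among all martingales which have the laws implied by the market. This paper concerns Asian options, whose payoff is a function $F$ of a time average of the price. Such a payoff is not invariant under time changes, so Skorokhod embedding methods do not apply directly.

Cox and K\"allblad \cite{CK} turned this question into a control problem whose state contains the conditional law of the terminal price. Their main result, \cite[Theorem~3.7]{CK}, treats one asset, one maturity and a finitely supported law. It identifies the bound as the unique viscosity solution of an equation on a simplex, solved one face at a time. Other laws are reached by approximation, since the bound is then continuous in the Wasserstein distance. They close with four questions. These ask for a dynamic formulation with a general starting law, for an equation valid for non-atomic laws, for an analogue for options on variance, and for a version with several assets, in particular when only the law of each single asset is known.

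Two lines of work are closest to these questions. The first computes the bound without an equation. Stebegg \cite{Stebegg} did this for convex payoffs. Herrmann and Stebegg \cite{HS} showed, for one asset with given initial and terminal laws and very general $F$, that the bound is the supremum of $\int F\,\di\theta$ over the laws $\theta$ lying between these two in convex order. Their result does not include floating strikes, and they note that the invariance behind it fails when more marginals are given.

The second line studies equations on spaces of measures. Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS} developed a viscosity theory for one controlled measure-valued martingale. Their comparison principle goes through finitely supported measures and relies on continuity, and the equation for Asian options appears there only formally. Equations with a convexity constraint in the measure also arise in games with incomplete information. See Cardaliaguet and Rainer \cite{CR09,CR12}, where the state is a single measure and the value is Lipschitz. Marginal constraints can also be removed by Lagrange multipliers \cite{GHT}, which leaves an outer minimisation over static portfolios. For recent work in discrete time with several maturities or assets, see \cite{CLS,EKK}.

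Our main result, Theorem~\ref{thm:main}, answers the first, second and fourth questions of \cite{CK}, and does so for any finite number of maturities. We assume that prices are non-negative, that the laws are integrable, and that the payoff is a uniformly continuous function of finitely many averages of Lipschitz functions of the prices. The state consists of time, the running averages and the conditional laws at all remaining maturities. We prove that the bound is the unique solution of a second-order equation in these variables. We know of no earlier characterisation of this kind with more than one marginal constraint.

Two difficulties are absent from the case of one maturity. The conditional laws must stay in convex order, so the problem has a state constraint in infinite dimensions. Moreover, the value need not be continuous in the laws. Br\"uckerhoff and Juillet \cite{BJ} discovered this instability for martingale transport in dimension two (see \cite{MW} for conditions which exclude it), and in Section~\ref{sec:disc} we show that it occurs for a fixed-strike Asian option. The approximation arguments of \cite{CK,CKLS} are thus unavailable. We work instead with upper semicontinuous solutions. Subsolutions are defined by test functions, and supersolutions by the integrated form of the equation. The comparison proof regularises a supersolution from above in the measure variable, in a way which keeps it an exact supersolution.

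Our second result, Theorem~\ref{thm:rate}, bounds the loss from allowing the price to move only on a time grid. Suppose that the laws are square-integrable and that the averaging rule is time-independent between maturities. The loss is then of first order in the mesh for Lipschitz $F$, and of second order for semiconvex $F$, with explicit constants which do not depend on the number of maturities. Section~\ref{sec:sharp} shows that both orders and the second-order constant are optimal. It also gives an example in which no finite grid is exact, in contrast to the setting of \cite{HS}.

\section{Problem formulation using conditional laws in convex order}\label{sec:form}

There are $d$ assets with non-negative prices, and the interest rate is zero. We divide the assets into blocks, $\R^d=\R^{d_1}\times\dots\times\R^{d_J}$, and suppose that the market reveals the law of each block. Thus $J=1$ means that the joint law is known, and $J=d$ that only the individual laws are known. Fix non-empty closed sets $\X_j\subseteq\R_+^{d_j}$, for instance $\X_j=\R_+^{d_j}$, and put
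\[
\Pc=\Pc^1(\X_1)\times\dots\times\Pc^1(\X_J).
\]
Here $\Pc^1$ denotes the integrable probability measures, with the Wasserstein distance $\Wc_1$. For $\mu,\nu\in\Pc$, the notation $X\sim\mu$, the Dirac mass $\delta_x$ and the convex order $\mu\preceq\nu$ are all understood block by block.

Let $T>0$ and $0=T_0\le T_1<\dots<T_n=T$. The maturities are $T_1,\dots,T_n$, and the choice $T_1=0$ prescribes a starting law. For $1\le i\le n$, define the closed convex set
\[
K_i=\{\xi=(\xi^i,\dots,\xi^n)\in\Pc^{n-i+1}:\ \xi^i\preceq\dots\preceq\xi^n\}.
\]
The entries of $\xi\in K_i$ have a common mean $s(\xi)\in\R^d_+$. We write
\[
K_i^s=\{\xi\in K_i:\xi^i=\delta_{s(\xi)}\},\qquad E_i=[T_{i-1},T_i]\times K_i\times\R^m ,
\]
where $m$ is the number of averages on which the payoff depends.

The following assumptions are in force throughout the paper.
\begin{itemize}
\item Each $g_i:[T_{i-1},T_i]\times\R_+^d\to\R^m$ is continuous, and $L$-Lipschitz in its second variable. We set $g(r,\cdot)=g_i(r,\cdot)$ for $r\in(T_{i-1},T_i]$.
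\item Each $h_i:\R_+^d\to\R^m$ is Lipschitz.
\item $F:\R^m\to\R$ is uniformly continuous.
\end{itemize}
Let $\omega$ be a concave non-decreasing modulus of continuity for $F$. For every $\theta>0$ there is a $C_\theta$ with $\omega(x)\le\theta+C_\theta x$, and Jensen's inequality gives $\E|F(X)-F(Y)|\le\omega(\E|X-Y|)$. The letter $C$ denotes constants which may change from line to line.

For $t\in[T_{i-1},T_i]$, the part of the average which is still to be accumulated is
\[
A^{i,t}(S)=\int_t^T g(r,S_r)\,\di r+\sum_{k=i}^n h_k(S_{T_k}).
\]
This covers baskets, signed weights and forward-starting averages. Through the $h_k$ it also covers floating strikes and fixings at the maturities.

\begin{problem}[Basic optimisation problem]\label{prob:basic}
Given $(t,\xi,a)\in E_i$, find
\[
V_i(t,\xi,a)=\sup\E\big[F(a+A^{i,t}(S))\big],
\]
where the supremum runs over all filtered probability spaces and all \cadlag{} $\R_+^d$-valued martingales $(S_r)_{r\in[0,T]}$ with $S_{T_k}\sim\xi^k$ for $i\le k\le n$.
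\end{problem}

If $\mu\in K_1$ lists the market laws, the upper price bound is $V_1(0,\mu,0)$. The lower bound is obtained by changing the sign of $F$. As in \cite{CK}, $S_0$ may be random. The class of martingales is not empty: apply Strassen's theorem \cite{Strassen} to each block, take the blocks independent, and keep the price constant between maturities.

An optimal model may need to jump immediately after a maturity, so we relax the problem slightly. Let $D\subset[0,T]$ be any countable dense set containing $T_0,\dots,T_n$. Let $(S_q)_{q\in D}$ be the coordinate process on the Polish space $(\R_+^d)^D$, with natural filtration $(\Fc_q)$. Denote by $\Mc_i(\xi)$ the set of laws under which this process is a martingale and $S_{T_k}\sim\xi^k$ for $k\ge i$. For $r\notin D$ put $S_r=\lim_{D\ni q\downarrow r}S_q$, or $S_r=0$ if the limit does not exist. Under any $\P\in\Mc_i(\xi)$, this defines a jointly measurable martingale on $[0,T]$.

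\begin{problem}[Canonical formulation]\label{prob:can}
Given $(t,\xi,a)\in E_i$, maximise $\E^\P[F(a+A^{i,t}(S))]$ over $\P\in\Mc_i(\xi)$.
\end{problem}

The compactness argument in the next lemma is of a familiar kind; compare \cite{GTT}.

\begin{lemma}\label{lem:equiv}
Problem~\ref{prob:can} has value $V_i(t,\xi,a)$ and admits an optimiser. The function $V_i$ is upper semicontinuous on $E_i$.
\end{lemma}

\begin{proof}
Restricting a \cadlag{} martingale to $D$ does not change its payoff. Conversely, take $\P\in\Mc_i(\xi)$ and a partition $\pi\subset D$ of $[0,T]$ which contains the maturities and has mesh $|\pi|$. Let $S^\pi_r=S_{[r]}$, where $[r]$ is the last point of $\pi$ not exceeding $r$. Then $S^\pi$ is admissible in Problem~\ref{prob:basic}.

For $R>0$, write $S=S'+S''$, where $S'$ is the martingale with terminal value $S_T\mathbf 1_{\{|S_T|\le R\}}$. Orthogonality of increments gives $\int_0^T\E|S'_r-S'_{[r]}|^2\,\di r\le R^2|\pi|$. Hence
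\begin{equation}\label{eq:riemann}
\E\big|A^{i,t}(S)-A^{i,t}(S^\pi)\big|\le LR\sqrt{T|\pi|}+2LT\,\E\big[|S_T|\mathbf 1_{\{|S_T|>R\}}\big].
\end{equation}
Letting $|\pi|\to0$ and then $R\to\infty$ shows that the two values agree.

Now let $(t_l,\xi_l,a_l)\to(t,\xi,a)$ and $\P_l\in\Mc_i(\xi_l)$. By $\Wc_1$-convergence, $S_T$, and therefore every $S_q$, is uniformly integrable along $(\P_l)$. So a subsequence converges weakly, and its limit $\P$ lies in $\Mc_i(\xi)$. For fixed $\pi$, the payoff $F(a+A^{i,t}(S^\pi))$ is a continuous function of $t$, $a$ and finitely many coordinates, with linear growth. Its expectation therefore converges along the subsequence. The right-hand side of \eqref{eq:riemann} can be made small uniformly in $l$, so
\[
\E^{\P_l}\big[F(a_l+A^{i,t_l}(S))\big]\to\E^{\P}\big[F(a+A^{i,t}(S))\big]
\]
along the same subsequence. Taking $\P_l$ to be $1/l$-optimal gives upper semicontinuity. If in addition $(t_l,\xi_l,a_l)$ is constant, it gives an optimiser.
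\end{proof}

For $\P\in\Mc_i(\xi)$ and $q\in D\cap[t,T_i]$, let $\xi_q^k\in\Pc$ consist of the conditional laws of the blocks of $S_{T_k}$ given $\Fc_q$, and put
\[
\xi_q=(\xi_q^i,\dots,\xi_q^n),\qquad a_q=a+\int_t^q g_i(r,S_r)\,\di r.
\]
Each component of $(\xi_q)$ is a measure-valued martingale as in \cite{CK}, here indexed by real time. Clearly $\E[\xi_q]=\xi$.

\begin{lemma}\label{lem:cond}
Almost surely, $\xi_q\in K_i$, $s(\xi_q)=S_q$ and $\xi_{T_i}\in K_i^s$. If $\P$ is optimal for $(t,\xi,a)$, then
\begin{equation}\label{eq:dpp}
V_i(t,\xi,a)\le\E\big[V_i(q,\xi_q,a_q)\big].
\end{equation}
\end{lemma}

\begin{proof}
Take regular conditional probabilities given $\Fc_q$. The martingale property amounts to countably many identities, so under almost every conditional probability $(S_{r\vee q})_{r\in D}$ is a martingale with a deterministic initial value. Jensen's inequality then gives $\xi_q\in K_i$, the common mean is $S_q$, and the law of this martingale belongs to $\Mc_i(\xi_q)$. Also $\xi^i_{T_i}=\delta_{S_{T_i}}$. Finally, $a+A^{i,t}=a_q+A^{i,q}$, where $a_q$ is $\Fc_q$-measurable and $A^{i,q}$ depends only on the path from time $q$ on. Thus $\E[F(a+A^{i,t})\,|\,\Fc_q]\le V_i(q,\xi_q,a_q)$ by Lemma~\ref{lem:equiv}.
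\end{proof}

\section{The Dynamic Programming Equation}

\subsection{The value function and the notion of solution}

For $\xi\in K_i$, write $\xi^+=(\xi^{i+1},\dots,\xi^n)$. For any family $(v_i)_{1\le i\le n}$ of functions on the sets $E_i$, we use the convention $v_{n+1}(T,\xi^+,a)=F(a)$.

\begin{lemma}\label{lem:props}
The value functions have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|V_i(t,\xi,a)-F(a)|\le C(1+|s(\xi)|)$, and
\[
|V_i(t,\xi,a)-V_i(t',\xi,a')|\le\omega\big(|a-a'|+C(1+|s(\xi)|)|t-t'|\big).
\]
\item $V_i(t,\cdot,a)$ is concave on $K_i$.
\item For $T_{i-1}\le t\le t'\le T_i$,
\begin{equation}\label{eq:mono}
V_i(t,\xi,a)\ge V_i\Big(t',\xi,a+\int_t^{t'}g_i(r,s(\xi))\,\di r\Big).
\end{equation}
\item $V_i(T_i,\xi,a)=V_{i+1}\big(T_i,\xi^+,a+h_i(s(\xi))\big)$ for $\xi\in K_i^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The admissible martingales do not depend on $(t,a)$. They satisfy $\E|S_r|\le\sqrt d\,|s(\xi)|$, because their coordinates are non-negative. This gives (a). A mixture of martingale laws is a martingale law whose marginals are the corresponding mixtures, which gives (b). For (c), take any martingale admissible in Problem~\ref{prob:basic} and replace it by the constant $s(\xi)$ on $[0,t')$.

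Part (d) is immediate for $i=n$. For $i<n$, we have $\Mc_i(\xi)\subseteq\Mc_{i+1}(\xi^+)$, and $A^{i,T_i}=h_i(s(\xi))+A^{i+1,T_i}$ under every law in $\Mc_i(\xi)$. Conversely, given a law in $\Mc_{i+1}(\xi^+)$, replace $S_q$ by $s(\xi)$ for all $q\le T_i$. This produces a law in $\Mc_i(\xi)$ and leaves $A^{i+1,T_i}$ unchanged.
\end{proof}

To differentiate in $\xi$, we place $K_i$ in a Hilbert space. Let $\gamma_j$ be the standard Gaussian law on $\R^{d_j}$. We identify $\xi\in K_i$ with the pair consisting of its mean and the Fourier transforms of its components, an element of the separable real Hilbert space
\[
H_i=\R^d\oplus\bigoplus_{k=i}^n\bigoplus_{j=1}^J L^2(\gamma_j;\mathbb C).
\]
This identification is injective and commutes with taking averages. Moreover,
\[
|s(\xi)-s(\zeta)|\le\|\xi-\zeta\|,\qquad \|\xi\|\le C+|s(\xi)|.
\]
The norm induces the $\Wc_1$-topology on $K_i$. Indeed, $\Wc_1$-convergence implies norm convergence by dominated convergence. Conversely, norm convergence gives convergence of the means, hence tightness, and identifies every weak limit point through its Fourier transform. On $\R_+^{d_j}$, weak convergence together with convergence of the means is $\Wc_1$-convergence.

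The directions in which a martingale can leave $\xi$ while staying in $K_i$ are described by the linear space
\[
\Tb(\xi)=\{\eta\in H_i:\ \xi\pm\theta\eta\in K_i\text{ for some }\theta>0\}.
\]
For a bounded symmetric operator $X$ on $H_i$, put
\[
\Lambda(\xi,X)=\sup\{\langle X\eta,\eta\rangle:\ \eta\in\Tb(\xi),\ \|\eta\|=1\},\qquad\sup\emptyset=-\infty.
\]
The dynamic programming equation is the following system on $E_1,\dots,E_n$:
\begin{align}
&\max\Big\{\partial_tV_i+g_i(t,s(\xi))\cdot\nabla_aV_i,\ \Lambda(\xi,D^2_\xi V_i)\Big\}=0, && t<T_i,\label{eq:hjb}\\
&\Lambda(\xi,D^2_\xi V_i)=0, && t=T_i,\ \xi\notin K_i^s,\label{eq:ell}\\
&V_i(T_i,\xi,a)=V_{i+1}\big(T_i,\xi^+,a+h_i(s(\xi))\big), && \xi\in K_i^s.\label{eq:bdry}
\end{align}
No other boundary data are imposed. Equation \eqref{eq:ell} says that, at a maturity, the conditional laws move without the passage of time until the expiring one is a Dirac mass. When $T_1=0$, this is how the starting law enters.

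Since $K_i$ need not be locally compact, our test functions may contain an affine term which controls the tails. A \emph{moment functional} is a map
\[
\Psi(\xi)=\sum_{l=1}^d\int\psi(x_l)\,\xi^n(\di x)\in[0,\infty],
\]
where $\psi:\R_+\to\R_+$ is convex and non-decreasing, and $\psi(x_l)$ is integrated against the block containing asset $l$. We allow $\psi=0$. Such a map is lower semicontinuous. It is also affine, so it makes no contribution to \eqref{eq:hjb} or \eqref{eq:ell}. Functionals of this kind are used for localisation in \cite[Remark~2.3]{CKLS}.

Let $\Uc_i$ be the class of upper semicontinuous functions $u:E_i\to\R$ such that
\begin{itemize}
\item $|u(t,\xi,a)-F(a)|\le C(1+|s(\xi)|)$ for some $C$;
\item $u$ is continuous in $t$ for each $(\xi,a)$;
\item $u$ is uniformly continuous in $a$, with a modulus independent of $(t,\xi)$.
\end{itemize}
No continuity in $\xi$ is required. By Lemmas~\ref{lem:equiv} and \ref{lem:props}, $V_i\in\Uc_i$.

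\begin{definition}\label{def:visc}
A family $u_i\in\Uc_i$, $1\le i\le n$, is a \emph{subsolution} if it satisfies \eqref{eq:bdry} with $\le$, and if the following hold for each $i$, each $\varphi\in C^2(\R\times H_i\times\R^m)$ and each moment functional $\Psi$.
\begin{enumerate}[label=(\roman*)]
\item If $u_i-\varphi-\Psi$ has a finite local maximum, relative to $E_i$, at $z=(t,\xi,a)$ with $t<T_i$, then
\[
\max\Big\{\partial_t\varphi(z)+g_i(t,s(\xi))\cdot\nabla_a\varphi(z),\ \Lambda(\xi,D^2_\xi\varphi(z))\Big\}\ge0.
\]
\item If $(u_i-\varphi-\Psi)(T_i,\cdot,a)$ has a finite local maximum, relative to $K_i$, at $\xi\notin K_i^s$, then $\Lambda(\xi,D_\xi^2\varphi(T_i,\xi,a))\ge0$.
\end{enumerate}
A family $v_i\in\Uc_i$ is a \emph{supersolution} if it satisfies \eqref{eq:bdry} with $\ge$, and each $v_i$ is concave in $\xi$ and satisfies \eqref{eq:mono}. A \emph{viscosity solution} is a family which is both a subsolution and a supersolution.
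\end{definition}

Concavity and \eqref{eq:mono} are the integrated forms of the two linear inequalities contained in \eqref{eq:hjb}. For a continuous function on a simplex, they are equivalent to the usual supersolution property on every face. Convexity in the measure is likewise part of the notion of dual solution in \cite{Card}. The use of the same semicontinuity for subsolutions and supersolutions goes back to Barron and Jensen \cite{BarronJensen}.

\subsection{Existence and uniqueness}

\begin{lemma}\label{lem:sub}
The family $(V_i)$ is a subsolution.
\end{lemma}

\begin{proof}
Condition \eqref{eq:bdry} is Lemma~\ref{lem:props}(d). Fix $i$, and drop it from $V_i$, $K_i$ and $H_i$. Let $\hat z=(\hat t,\hat\xi,\hat a)$ be a maximum point as in (i) or (ii), and suppose that
\begin{equation}\label{eq:neg}
\Lambda(\hat\xi,D^2_\xi\varphi(\hat z))<0.
\end{equation}
We must prove the first-order inequality in case (i), and reach a contradiction in case (ii). Let $\P\in\Mc_i(\hat\xi)$ be optimal for $\hat z$, and define $(\xi_q,a_q)$ as in Lemma~\ref{lem:cond}.

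\emph{Step 1: the conditional laws move only in tangent directions.} Consider the convex set
\[
\hat K=\{\xi\in K:\ \xi-\hat\xi\in\overline{\Tb(\hat\xi)},\ \Psi(\xi)<\infty\}.
\]
We claim that $\xi_q\in\hat K$ almost surely. For $B\in\Fc_q$ with $0<\P(B)<1$, both $\E[\xi_q|B]$ and $\E[\xi_q|B^c]$ lie in $K$, and $\hat\xi$ is a proper convex combination of them. Hence $\E[\xi_q|B]-\hat\xi\in\Tb(\hat\xi)$. So if $e\perp\Tb(\hat\xi)$, then $\E[\langle e,\xi_q-\hat\xi\rangle\mathbf 1_B]=0$ for all $B\in\Fc_q$, and $\langle e,\xi_q-\hat\xi\rangle=0$ almost surely. The claim follows because $H$ is separable and $\E[\Psi(\xi_q)]=\Psi(\hat\xi)<\infty$.

\emph{Step 2: concavity makes the local bound global.} For $z=(t,\xi,a)\in E_i$ with $t\ge\hat t$ and $\xi\in\hat K$, put
\[
G(z)=(V-\Psi)(z)-(V-\Psi)(\hat z)-D\varphi(\hat z)(z-\hat z),
\]
and write $\tau=t-\hat t$, $\rho=\|\xi-\hat\xi\|$, $\alpha=|a-\hat a|$. By \eqref{eq:neg}, $D_\xi^2\varphi(\hat z)$ is uniformly negative definite on $\overline{\Tb(\hat\xi)}$. The local maximum, Taylor's formula and Young's inequality therefore give $c,C>0$ and $\rho_0\in(0,1]$ such that
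\begin{equation}\label{eq:taylor}
G(z)\le-c\rho^2+C(\tau^2+\alpha^2)\qquad\text{if }\tau,\rho,\alpha\le\rho_0.
\end{equation}
In case (ii) this is asserted only for $\tau=\alpha=0$. The function $G(\hat t,\cdot,\hat a)$ is concave on $\hat K$ and vanishes at $\hat\xi$. If $\rho>\rho_0$, we may apply \eqref{eq:taylor} at $\hat\xi+(\rho_0/\rho)(\xi-\hat\xi)$. This yields
\begin{equation}\label{eq:global}
G(\hat t,\xi,\hat a)\le-c\min(\rho^2,\rho_0\rho),\qquad\xi\in\hat K.
\end{equation}

In case (ii), inequality \eqref{eq:dpp} with $q=T_i$ gives $\E[G(T_i,\xi_{T_i},\hat a)]\ge0$. By \eqref{eq:global}, $\xi_{T_i}=\hat\xi$ almost surely, so $\hat\xi\in K_i^s$. This is the required contradiction. From now on we are in case (i).

\emph{Step 3: moving $t$ and $a$.} Let $\chi(x)=\min(x,x^2)$. We claim that there are $\tau_0,c',C'>0$ with
\begin{equation}\label{eq:Gbound}
G(z)\le-c'\chi(\rho)+C'\big(\tau^2+\chi(\alpha)\big)\qquad\text{whenever }\tau\le\tau_0.
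\end{equation}
Lemma~\ref{lem:props}(a), the bound $\omega(x)\le c\rho_0^2/4+Cx$ and \eqref{eq:global} give a constant $C_1$ such that
\[
G(z)\le-c\min(\rho^2,\rho_0\rho)+\tfrac14c\rho_0^2+C_1\alpha+C_1(1+\rho)\tau.
\]
Choose $\tau_0\le\rho_0$ so that $C_1(1+\rho)\tau_0\le\frac14c\rho_0\max(\rho,\rho_0)$ for all $\rho\ge0$. There are three cases.
\begin{itemize}
\item If $\rho>\rho_0$, then $G\le-\frac14c\rho_0\rho+(C_1\alpha-\frac14c\rho_0^2)$. The bracket is at most a constant multiple of $\chi(\alpha)$.
\item If $\rho\le\rho_0<\alpha$, then $G\le-c\rho^2+(\frac12c\rho_0^2+C_1\alpha)$. Again the bracket is at most a constant multiple of $\chi(\alpha)$.
\item If $\rho,\alpha\le\rho_0$, we use \eqref{eq:taylor}.
\end{itemize}
This proves \eqref{eq:Gbound}.

\emph{Step 4: the first-order inequality.} Let $q\in D$ decrease to $\hat t$, and put $\tau=q-\hat t>0$. The terms of $G$ which are affine in $\xi$ have zero mean at $\xi_q$. So \eqref{eq:dpp} and \eqref{eq:Gbound} give
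\begin{equation}\label{eq:final}
\begin{split}
c'\,\E\big[\chi(\|\xi_q-\hat\xi\|)\big]\le{}&\tau\,\partial_t\varphi(\hat z)+\nabla_a\varphi(\hat z)\cdot\E[a_q-\hat a]\\
&+C'\big(\tau^2+\E[\chi(|a_q-\hat a|)]\big).
\end{split}
\end{equation}
The variables $(a_q-\hat a)/\tau$ are averages of the uniformly integrable family $g_i(r,S_r)$, so they are uniformly integrable. Hence $\E[\chi(|a_q-\hat a|)]=o(\tau)$, and the right-hand side of \eqref{eq:final} is $O(\tau)$. It follows that $S_q=s(\xi_q)\to s(\hat\xi)$ in probability, and so in $L^1$. Since $\E|S_r-s(\hat\xi)|\le\E|S_q-s(\hat\xi)|$ for $r\le q$, we obtain $\E[a_q-\hat a]/\tau\to g_i(\hat t,s(\hat\xi))$. Dividing \eqref{eq:final} by $\tau$ and passing to the limit gives
\[
\partial_t\varphi(\hat z)+g_i(\hat t,s(\hat\xi))\cdot\nabla_a\varphi(\hat z)\ge0.\qedhere
\]
\end{proof}

The next proof uses a sup-convolution with a time-dependent weight, a device from the theory of discontinuous solutions of first-order equations \cite{Barles}. We apply it in the measure variable alone, so that concavity survives.

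\begin{lemma}[Comparison]\label{lem:comp}
If $(u_i)$ is a subsolution and $(v_i)$ is a supersolution, then $u_i\le v_i$ for every $i$.
\end{lemma}

\begin{proof}
We use backward induction on $i$, starting from $u_{n+1}=v_{n+1}$. Suppose that $u_{i+1}\le v_{i+1}$, and drop the index from $u_i$, $v_i$, $K_i$ and $H_i$. By \eqref{eq:bdry},
\begin{equation}\label{eq:ind}
u(T_i,\xi,a)\le v(T_i,\xi,a)\qquad\text{for }\xi\in K_i^s.
\end{equation}

\emph{Step 1: regularisation.} Let $\omega_v$ be the modulus of $v$ in $a$. Convolve $v$ in $a$ with a smooth probability density supported in a ball of radius $\gamma$ about the origin, and add $\omega_v(\gamma)$. The result lies between $v$ and $v+2\omega_v(\gamma)$. It belongs to $\Uc_i$ by Fatou's lemma and dominated convergence. It is concave in $\xi$, satisfies \eqref{eq:mono} and \eqref{eq:ind}, and is Lipschitz in $a$ uniformly in $(t,\xi)$. These are the only properties we use, and $\gamma$ is arbitrary. So we may assume that $v$ is $\ell$-Lipschitz in $a$.

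Let $|v-F(a)|\le C_v(1+|s(\xi)|)$, take $M>\max(C_v,\ell L)$, and define
\[
w(t,\xi,a)=\sup_{\zeta\in K}\big\{v(t,\zeta,a)-M(1+t)\|\xi-\zeta\|\big\},\qquad\xi\in H.
\]
This function is finite. It is concave and Lipschitz in $\xi$, so it has a supergradient in $\xi$ at every point. It is $\ell$-Lipschitz in $a$. As a supremum of continuous functions of $(t,\xi,a)$, it is lower semicontinuous. On $E_i$ we have $w\ge v$. For $\xi\in K$, the nearly optimal $\zeta$ tend to $\xi$ as $M\to\infty$, so $w\downarrow v$ on $E_i$ by the upper semicontinuity of $v$.

The function $w$ also satisfies \eqref{eq:mono} on $E_i$. To see this, let $t\le t'$ and write $a^\zeta=a+\int_t^{t'}g_i(r,s(\zeta))\,\di r$. Then $|a^\xi-a^\zeta|\le L(t'-t)\|\xi-\zeta\|$ for $\xi,\zeta\in K$. Since $M\ge\ell L$,
\begin{align*}
v(t',\zeta,a^\xi)-M(1+t')\|\xi-\zeta\|&\le v(t',\zeta,a^\zeta)-M(1+t)\|\xi-\zeta\|\\
&\le v(t,\zeta,a)-M(1+t)\|\xi-\zeta\|.
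\end{align*}
Taking the supremum over $\zeta$ gives \eqref{eq:mono} for $w$. It now suffices to prove that $u\le w$ on $E_i$.

\emph{Step 2: a penalty.} On $H$ and on $\R^m$, let $\beta(x)=(1+\|x\|^2)^{1/2}$. Then $\|\nabla\beta\|\le1$ and $D^2\beta\ge\beta^{-3}\,\mathrm{Id}$. Given $\xi_0\in K$, the theorem of de la Vall\'ee-Poussin provides a moment functional $\Psi$ with $\psi(x)/x\to\infty$ and $\Psi(\xi_0)<\infty$. After adding a multiple of $1+x$ to $\psi$, we have
\[
\Pi:=\Psi-\beta\ge0\quad\text{on }K.
\]
For every $C$, the set
\begin{equation}\label{eq:compact}
\{\xi\in K:\ \Pi(\xi)\le C(1+|s(\xi)|)\}
\end{equation}
is compact. Indeed, it is closed, and Jensen's inequality shows that $|s(\xi)|$, and hence $\Psi(\xi)$, is bounded on it. By the convex order, the same moment bound holds for every $\xi^k$. This gives relative compactness in $\Wc_1$.

\emph{Step 3: comparison at $t=T_i$.} Suppose that $(u-w)(T_i,\xi_0,a)>0$, and take $\Pi$ for this $\xi_0$. For small $\eps>0$, the upper semicontinuous function $(u-w)(T_i,\cdot,a)-\eps\Pi$ is positive at $\xi_0$. Since $u-w\le C(1+|s(\xi)|)$, it is negative outside a set of the form \eqref{eq:compact}. So it has a positive maximum, at $\hat\xi$ say.

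Let $p$ be a supergradient of $w(T_i,\cdot,a)$ at $\hat\xi$, and put $\varphi=\langle p,\xi\rangle-\eps\beta(\xi)$. Then $u(T_i,\cdot,a)-\varphi-\eps\Psi$ is also maximal at $\hat\xi$, while
\begin{equation}\label{eq:strict}
\Lambda(\hat\xi,D_\xi^2\varphi)\le-\eps\beta(\hat\xi)^{-3}<0.
\end{equation}
Definition~\ref{def:visc}(ii) forces $\hat\xi\in K_i^s$. There $u\le v\le w$ by \eqref{eq:ind}, which contradicts the positivity of the maximum. Thus $u\le w$ at $t=T_i$.

\emph{Step 4: comparison for $t<T_i$.} Suppose that $(u-w)(t_0,\xi_0,a_0)>0$. Take $\Pi$ for this $\xi_0$, and fix $\eps>0$ so small that
\[
c_0:=(u-w)(t_0,\xi_0,a_0)-\eps\Pi(\xi_0)-\eps(T_i-t_0)-\eps\beta(a_0)>0.
\]
For $\delta\in(0,\eps]$ and $N\ge1$, consider on $E_i\times[T_{i-1},T_i]\times\R^m$ the upper semicontinuous function
\begin{align*}
\Phi(t,\xi,a,r,b)={}&u(t,\xi,a)-w(r,\xi,b)-\eps\Pi(\xi)-\eps(T_i-t)\\
&-\delta\beta(a)-N(t-r)^2-N|a-b|^2.
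\end{align*}
Its supremum is at least $c_0$. We have $u(t,\xi,a)-w(r,\xi,b)\le C(1+|s(\xi)|+|a-b|)$. So on the set $\{\Phi\ge c_0\}$,
\begin{equation}\label{eq:coercive}
\eps\Pi(\xi)+\delta\beta(a)+N(t-r)^2+\tfrac12N|a-b|^2\le C(1+|s(\xi)|),
\end{equation}
with $C$ independent of $\delta$ and $N$. In particular, $\xi$ stays in a compact set which is independent of $\delta$ and $N$. We fix $\delta$ so that $\delta|g_i(t,s(\xi))|\le\eps/2$ for all $\xi$ in this set and all $t$.

By \eqref{eq:coercive}, $\Phi$ attains its maximum, at a point $(\hat t,\hat\xi,\hat a,\hat r,\hat b)$ which depends on $N$. As $N\to\infty$, these points stay in a compact set, and $\hat t-\hat r\to0$, $\hat a-\hat b\to0$. By semicontinuity, $u-w\ge c_0$ at every limit point of $(\hat t,\hat\xi,\hat a)$. Step~3 therefore shows that $\hat t,\hat r<T_i$ for all large $N$.

Let $p$ be a supergradient of $w(\hat r,\cdot,\hat b)$ at $\hat\xi$, and put
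\[
\varphi(t,\xi,a)=\langle p,\xi\rangle-\eps\beta(\xi)+\eps(T_i-t)+\delta\beta(a)+N(t-\hat r)^2+N|a-\hat b|^2.
\]
Then $u-\varphi-\eps\Psi$ is maximal at $(\hat t,\hat\xi,\hat a)$, and \eqref{eq:strict} holds again. Writing $\hat s=s(\hat\xi)$, we get from Definition~\ref{def:visc}(i) and the choice of $\delta$ that
\begin{equation}\label{eq:c1}
2N(\hat t-\hat r)+2N(\hat a-\hat b)\cdot g_i(\hat t,\hat s)\ge\eps/2.
\end{equation}
Next, move $(\hat r,\hat b)$ to $\big(\hat r+\tau,\ \hat b+\int_{\hat r}^{\hat r+\tau}g_i(r,\hat s)\,\di r\big)$ with $\tau>0$ small. By \eqref{eq:mono}, this does not increase $w$. Since it cannot increase $\Phi$, it does not decrease the quadratic penalty. Letting $\tau\downarrow0$ gives
\begin{equation}\label{eq:c2}
2N(\hat t-\hat r)+2N(\hat a-\hat b)\cdot g_i(\hat r,\hat s)\le0.
\end{equation}
Finally, comparing the maximum with the value of $\Phi$ at $b=\hat a$ gives $N|\hat a-\hat b|\le\ell$. Subtracting \eqref{eq:c2} from \eqref{eq:c1}, we find
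\[
\eps/2\le2\ell\,|g_i(\hat t,\hat s)-g_i(\hat r,\hat s)|.
\]
The right-hand side tends to zero as $N\to\infty$, because $\hat s$ stays bounded and $g_i$ is continuous. This is a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the numbers of assets, blocks and maturities be arbitrary and finite. Suppose that $F$ is uniformly continuous, that the $g_i$ are continuous and uniformly Lipschitz in the price, and that the $h_i$ are Lipschitz. Then the family $(V_1,\dots,V_n)$ of Problem~\ref{prob:basic} is the unique viscosity solution of \eqref{eq:hjb}--\eqref{eq:bdry} in the sense of Definition~\ref{def:visc}. It is also the largest subsolution and the smallest supersolution.
\end{theorem}

\begin{proof}
We have seen that $V_i\in\Uc_i$. The family is a supersolution by Lemma~\ref{lem:props}, and a subsolution by Lemma~\ref{lem:sub}. The remaining assertions follow from Lemma~\ref{lem:comp}.
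\end{proof}

\begin{remark}
If the sets $\X_j$ are finite, each $K_i$ is a polytope and the equation is finite dimensional. Suppose further that $d=n=m=1$, $g_1(t,x)=x$ and $h_1=0$. Then $K_1$ is a simplex, $\Tb(\xi)$ is the tangent space of the smallest face containing $\xi$, and $V_1(T,\xi,a)=F(a)$. So \eqref{eq:hjb} is the equation of \cite[Theorem~3.7]{CK}, posed on all faces at once. That theorem is stated for continuous non-negative $F$, although its proof uses \cite[Lemma~3.1]{CK}, in which $F$ is Lipschitz. We assume uniform continuity. For laws with bounded support this does not restrict the pricing problem, which then involves $F$ only on a compact set.
\end{remark}

\subsection{Reduction to a discrete-time problem}

Let $\pi=\{0=t_0<\dots<t_N=T\}$ contain the maturities, and put $I_k=(t_{k-1},t_k)$. For $\xi\in K_1$, let $V^\pi(\xi,a)$ be the supremum of $\E[F(a+A^{1,0}(S))]$ over the martingales on $[0,T]$ which are constant on each $I_k$ and satisfy $S_{T_i}\sim\xi^i$ for all $i$. Right-continuity is not required. This is a martingale transport problem in discrete time, with free marginals between the maturities. Choosing $D\supset\pi$ in Lemma~\ref{lem:equiv} shows that the error
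\[
\mathcal E(\pi)=V_1(0,\xi,a)-V^\pi(\xi,a)
\]
is non-negative.

Freezing the price at the left end of each interval, as in \eqref{eq:riemann}, gives a bound of order $|\pi|^{1/2}$ for Lipschitz $F$ and bounded prices. It is better to freeze the price at a random point of each interval, as in the stratified quadrature of Haber \cite{Haber}.

\begin{theorem}\label{thm:rate}
In addition to the standing assumptions, suppose that no $g_i$ depends on time and that $\xi^n$ has finite second moments. Let $\sigma^2$ be the sum of the variances of the $d$ assets under $\xi^n$. Then
\begin{equation}\label{eq:rate1}
\mathcal E(\pi)\le\omega\big(\tfrac12L\sigma|\pi|\big).
\end{equation}
If moreover $F+\frac\kappa2|\cdot|^2$ is convex for some $\kappa>0$, then
\begin{equation}\label{eq:rate2}
\mathcal E(\pi)\le\tfrac18\kappa L^2\sigma^2|\pi|^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $S$ be admissible in Problem~\ref{prob:basic}. Let $U_k$ and $U_k'$ be uniform on $I_k$, with all these variables independent of each other and of $S$. Define $\tilde S=S$ on $\pi$ and $\tilde S=S_{U_k}$ on $I_k$. Write $A=A^{1,0}(S)$ and $\tilde A=A^{1,0}(\tilde S)$. For each fixed value of $(U_k)$, the process $\tilde S$ is obtained from $S$ by a deterministic non-decreasing time change which fixes the maturities. It is therefore admissible for $V^\pi$, and by Fubini's theorem $\E[F(a+\tilde A)]\le V^\pi(\xi,a)$.

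Let $g^{(k)}$ be the function $g_i$ in force on $I_k$. Then
\[
\tilde A-A=\sum_{k=1}^N\Big(|I_k|\,g^{(k)}(S_{U_k})-\int_{I_k}g^{(k)}(S_r)\,\di r\Big).
\]
Given $S$, the summands are independent and centred. The function $Q(r)=\E|S_r|^2$ is non-decreasing, and $\E|S_r-S_{r'}|^2=|Q(r)-Q(r')|$. Hence
\begin{align*}
\E|\tilde A-A|^2&=\frac12\sum_k|I_k|^2\,\E\big|g^{(k)}(S_{U_k})-g^{(k)}(S_{U_k'})\big|^2\\
&\le\frac12L^2|\pi|^2\sum_k\E\big|Q(U_k)-Q(U_k')\big|.
\end{align*}
If $X,X'$ are independent with the same law on an interval of length $\lambda$, then $\E|X-X'|=2\int\P(X\le x)\P(X>x)\,\di x\le\lambda/2$. So the last sum is at most $(Q(T)-Q(0))/2\le\sigma^2/2$, and
\[
\E|\tilde A-A|^2\le\tfrac14L^2\sigma^2|\pi|^2.
\]
Therefore $\E[F(a+A)]-\E[F(a+\tilde A)]\le\omega(\frac12L\sigma|\pi|)$.

In the semiconvex case, we apply Jensen's inequality to $F+\frac\kappa2|\cdot|^2$ conditionally on $S$. Since $\E[\tilde A\,|\,S]=A$, it gives
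\[
\E[F(a+A)]-\E[F(a+\tilde A)]\le\tfrac\kappa2\,\E|\tilde A-A|^2.
\]
Taking the supremum over $S$ proves both estimates.
\end{proof}

\section{Examples}

The first example explains why Theorem~\ref{thm:main} is formulated for semicontinuous functions. The second shows that Theorem~\ref{thm:rate} is sharp. In both, $d=n=2$, $m=1$, $T_1=0$, $T_2=1$, $a=0$ and $\X_j=\R_+^{d_j}$. We write $S=(S^1,S^2)$ and $A=A^{1,0}(S)$.

\subsection{A discontinuous value function}\label{sec:disc}

We use marginals of the type introduced in \cite{BJ}. Let $J=1$, and consider the option on the first asset given by
\[
A=\int_0^1S_r^1\,\di r,\qquad F(x)=\Big|\,\big|x-\tfrac52\big|-\tfrac12\,\Big|.
\]
Let $\mu$ be uniform on $\{(2,2),(3,2)\}$. With $e_\theta=(\cos\theta,\sin\theta)$, let $\nu_\theta$ be uniform on the four points $(2,2)\pm e_\theta$ and $(3,2)\pm e_\theta$. Then $(\mu,\nu_\theta)\in K_1$ and $\nu_\theta\to\nu_0$ as $\theta\to0$. We claim that
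\[
V_1(0,(\mu,\nu_\theta),0)\le\tfrac23\quad\text{for }0<\theta\le1,\qquad V_1(0,(\mu,\nu_0),0)\ge\tfrac34.
\]

Let $0<\theta\le1$. The component of $S$ orthogonal to $e_\theta$ is a bounded martingale with the same law at times $0$ and $1$, so it is constant. It takes different values at the two starting points, so $S_1=S_0\pm e_\theta$. Hence $|A-S_0^1|\le1$, and also $\E[A\,|\,S_0]=S_0^1$. Now $F(x)\le(4-x)/3$ on $[1,3]$ and $F(x)\le(x-1)/3$ on $[2,4]$. This gives $\E[F(A)\,|\,S_0]\le2/3$.

For $\theta=0$, let $S^1$ jump immediately after time $0$ to one of the values $1,\frac52,4$. From $2$ it does so with probabilities $\frac5{12},\frac12,\frac1{12}$, and from $3$ with probabilities $\frac1{12},\frac12,\frac5{12}$. It then stays constant, except that at time $1$ the value $\frac52$ moves to $2$ or $3$ with equal probability. This model lies in $\Mc_1((\mu,\nu_0))$ and has $\E[F(A)]=\frac34$.

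Thus $V_1$ is not continuous on $K_1$, and no uniqueness theorem within a class of continuous functions could identify it.

\subsection{Sharpness of the rates}\label{sec:sharp}

Let $J=2$. The first asset has law $\delta_1$ at time $0$ and law $\frac12(\delta_0+\delta_2)$ at time $1$. The second has the same law $\nu$ on $(0,1)$ at both dates, so it is constant in time; call its value $\Theta$. Take $h_1=0$, $g_2(x)=x_1-1$, and a Lipschitz function $h_2$ which equals $-x_2(x_1-1)$ on $[0,2]\times[0,1]$. This gives the floating-strike average
\[
A=\int_0^1(S_r^1-1)\,\di r-\Theta(S_1^1-1)\in[-2,2].
\]
We consider two payoffs. One is $F_1(x)=-|x|$. The other, $F_2$, equals $-x^2$ on $[-2,2]$ and is continued along its tangents outside, so that $\kappa=2$. If the first asset makes a single jump at time $1-\Theta$, then $A=0$. So the value of Problem~\ref{prob:basic} is zero for both payoffs.

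Now let $S$ be admissible for $V^\pi$. Let $\Delta_k=S^1_{t_k+}-S^1_{t_k-}$, with $S_{0-}=S_0$ and $S_{1+}=S_1$. Given $\Theta$, the $\Delta_k$ are martingale differences, and
\[
A=\sum_{k=0}^N(1-\Theta-t_k)\Delta_k,\qquad\Big|\sum_{k=0}^N\Delta_k\Big|=1.
\]
Let $\varrho$ be the distance from $1-\Theta$ to $\pi$. By orthogonality, $\E[A^2\,|\,\Theta]\ge\varrho^2$.

For $F_1$ we use Burkholder's inequality \cite{Burk}: if $f$ is a real martingale and $f'$ is its transform by a predictable sequence bounded by $1$, then $\lambda\,\P(|f'_N|\ge\lambda)\le2\,\E|f_N|$ for every $\lambda>0$. On $\{\varrho>0\}$, we apply it conditionally on $\Theta$, with $f_N=A$, multipliers $\varrho/(1-\Theta-t_k)$ and $\lambda=\varrho$. This gives $\E[|A|\,|\,\Theta]\ge\varrho/2$.

Suppose first that $\nu$ is uniform. Then $\E[\varrho]=\frac14\sum_k|I_k|^2$ and $\E[\varrho^2]=\frac1{12}\sum_k|I_k|^3$. So for every partition with $N$ intervals,
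\[
\mathcal E(\pi)\ge\frac1{8N}\quad\text{for }F_1,\qquad\mathcal E(\pi)\ge\frac1{12N^2}\quad\text{for }F_2.
\]
The orders given by \eqref{eq:rate1} and \eqref{eq:rate2} for the uniform grid therefore cannot be improved, even by adapting the grid to the problem. In particular, no finite grid is exact.

Suppose next that $\nu$ is the Dirac mass for which $1-\Theta$ is the midpoint of a longest interval of $\pi$. For $F_2$ we then have $\mathcal E(\pi)\ge|\pi|^2/4$. As $\kappa=2$ and $L=\sigma=1$, equality holds in \eqref{eq:rate2}.

\section{Conclusions and Further Work}

For uniformly continuous functions of Lipschitz averages of non-negative prices, the conditional laws at the remaining maturities, kept in convex order, serve as a state variable for the pricing problem. The resulting equation determines the bound for arbitrary integrable laws and finitely many assets and maturities. Several questions are not settled here.
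\begin{itemize}
\item We have not treated options on variance, the third question of \cite{CK}. There a move of the conditional law changes the running variance, so the value is in general not concave in $\xi$. Lemmas~\ref{lem:sub} and \ref{lem:comp} both use this concavity.
\item With a continuum of maturities the conditional laws cannot in general be held fixed while time passes. What should replace \eqref{eq:mono}?
\item Does uniqueness hold for payoffs which are only upper semicontinuous, such as digital Asian options? A sup-convolution in $a$ would destroy concavity in $\xi$, so Step~1 of Lemma~\ref{lem:comp} would need a new idea.
\end{itemize}

\end{document}
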